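# Limits of the Caron–Fox Sparsity Estimator under Arbitrary MultiGraphex Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter $\sigma$ of the Caron–Fox model is read as a measure of sparsity. Naulet, Rousseau and Caron gave conditions on a multigraphex process under which this reading survives misspecification. We ask the converse question: if the maximum likelihood estimator or the posterior of $\sigma$ converges, must its limit be the true sparsity constant? We assume only that the expected number of edges is finite. For simple graphs the answer is yes, and we characterize convergence to a point of $(0,1)$ by two conditions on the marginal of the graphon. For multigraphs the answer is no. The limit never exceeds the sparsity constant, but with Poisson multiplicities it can be any smaller positive number, even though the fitted degree distribution is asymptotically exact. Under regular variation, the limit is correct if and only if merging the multiple edges leaves the estimate asymptotically unchanged.

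## 1. Introduction

Graphex processes [7, 15] and their multigraph version [6] are exchangeable network models in which the number of edges can grow at a rate between linear and quadratic in the number of nodes. We say that multigraphs with $N_t$ nodes and total degree $D_t^\star$ have *sparsity constant* $\alpha_0$ if
$$D_t^\star=N_t^{2/(1+\alpha_0)+o(1)}.$$
This constant is often estimated by fitting the three-parameter model of Caron and Fox [7], in which it is the positive part of the parameter $\sigma$. Consistency of the posterior of $\sigma$ was already raised in the discussion of that paper [1].

Naulet, Rousseau and Caron [13] proved consistency under misspecification, provided that two numbers agree. One is the sparsity constant. The other is the limit of a one-parameter fit of the degree distribution. They verify the agreement for multigraphex processes under three main hypotheses: a power-law tail for the marginal $\mu$ of the graphon $W$, a condition on the multiplicities, and a bound on common neighbours of the form
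$$\int W(x,z)W(y,z)\,dz\lesssim \mu(x)^a\mu(y)^a,\qquad a>\max(1/2,\alpha_0).\tag{1}$$
Regular variation and a bound of this type are also assumed in [8], for the degree distribution, and in [14], for an estimator based on subsampling. The recent work [17] also starts from a power-law marginal. All these results go from hypotheses on an unobserved graphon to the behaviour of a statistic.

This paper goes in the other direction. Suppose that the estimate of $\sigma$ settles down as the graph grows, and that nothing is known about the graphon beyond integrability. Can the limit be wrong? To our knowledge this question has not been considered.

For simple graphs the limit cannot be wrong (Theorem 1 and Corollary 1). Moreover, convergence to a point of $(0,1)$ is equivalent to regular variation together with an explicit condition on the largest values of $\mu$ (Theorem 2). Neither condition can be dropped, and (1) is not needed. For multigraphs the estimator can only understate sparsity, but it can do so by any amount (Theorems 3 and 4). This happens with Poisson multiplicities, the type of data for which the likelihood was designed.

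The closest converse results concern independent observations. Mason [12] characterized consistency of the Hill estimator by regular variation. Barbour and Gnedin [4] showed that convergence of ratios of expected occupancy counts forces regular variation. Arratia, Liggett and Williamson [2] identified the laws that are invariant under thinning followed by conditioning. The general theory of such converses is in [5, Chapter 5]. For the related Ewens–Pitman likelihood, sufficient conditions for convergence are given in [3, 10, 11].

Graphs differ from these settings because one node can change the degrees of a positive fraction of the others. Degree counts then need not be close to their expectations. This is why regular variation does not suffice here, and it is the source of the wrong limits in Theorem 4. We therefore argue conditionally on the observed graph, using the subsampling property of [16], which was first used to estimate sparsity in [14].

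Section 2 states the results for general and for simple processes. Section 3 gives examples, and Section 4 treats multiple edges. The proofs are in Section 5.

**Notations.** The multigraph $\mathcal G_t$ has no isolated node. It has $N_t$ nodes, with degrees $D_{t,i}$, and $N_{t,j}$ of them have degree $j$. We put $D_t^\star=\sum_iD_{t,i}$, $\Delta_t=\max_iD_{t,i}$ and
$$\bar\alpha_t=\frac{2\log N_t}{\log D_t^\star}-1,$$
so that the sparsity constant is the limit of $\bar\alpha_t$. For a function $\varphi$ with $\varphi(0)=0$ we write $\mathcal G_t[\varphi]=\sum_i\varphi(D_{t,i})$. We set $x^+=\max(x,0)$ and $0/0=0$. Limits of random variables are in probability as $t\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ may change from line to line.

## 2. Main results

A multigraphon $W_m(x,y,\cdot)$ is a probability mass function on $\mathbb Z_+$ that is symmetric and measurable in $(x,y)\in\mathbb R_+^2$. Let $\{(\theta_i,\vartheta_i)\}$ be a unit rate Poisson process on $\mathbb R_+^2$. Given this process, join each pair $i\le j$ by an independent number of edges with law $W_m(\vartheta_i,\vartheta_j,\cdot)$. The multigraphex process $\mathcal G_t$ is spanned by the points with $\theta_i\le t$, isolated points being removed. Define
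$$W=1-W_m(\cdot,\cdot,0),\qquad \overline W_r=\sum_k k^rW_m(\cdot,\cdot,k),$$
$$\mu(x)=\int_0^\infty W(x,y)\,dy,\qquad F(y)=\mathrm{Leb}\{x:\mu(x)>y\}.$$
When $\mu$ is non-increasing, $F$ is the generalized inverse $\mu^{-1}$ used in [13]. The following is our only standing assumption.

**Assumption 1.** $0<\iint\overline W_1(x,y)\,dx\,dy<\infty$ and $\int\overline W_1(x,x)\,dx<\infty$.

The process is *simple* if it has neither loops nor multiple edges. In general, we write $\mathcal G_t^\circ$ for the simple graph obtained by merging multiple edges, deleting loops and removing the nodes left isolated. It is a simple graphex process with the same $\mu$, and its statistics carry the superscript $\circ$.

### 2.1. Maximum likelihood estimator and posterior distribution

The Caron–Fox model has parameter $\phi=(\sigma,\tau,s)\in(-\infty,1)\times(0,\infty)^2$. Up to a factor free of $\phi$, its likelihood is [13, Equation (3)]
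$$e^{L_t(\phi)}=s^{N_t}\prod_i\frac{\Gamma(D_{t,i}-\sigma)}{\Gamma(1-\sigma)}\int_{\mathbb R_+^2}e^{-(x+y)^2}\,\frac{x^{D_t^\star-\sigma N_t-1}e^{-\tau x}}{\Gamma(D_t^\star-\sigma N_t)}\,G_\phi(dy)\,dx,\tag{2}$$
where $\int e^{-\xi y}G_\phi(dy)=\exp\big(-s\int_\tau^{\tau+\xi}u^{\sigma-1}du\big)$. We call MLE any measurable $\hat\sigma_t<1$ such that
$$\sup_{\tau,s}L_t(\hat\sigma_t,\tau,s)\ge\sup_\phi L_t(\phi)-1.\tag{3}$$
This includes exact maximizers. It also includes the saddlepoint estimator studied in [13], as shown after Lemma 1.

The prior $\Pi$ is a probability measure with a density $\pi$. We assume that for each compact $I\subset(0,1)$ there is $B$ such that, for all $x\ge2$,
$$\pi(\sigma,\tau,s)\ge x^{-B}\quad\text{whenever }\sigma\in I,\ \tau\in[1/x,1],\ s\in[1/x,x].\tag{4}$$
Independent Gamma priors on $1-\sigma$ and $\tau$, with a half-Student prior on $s$, satisfy (4).

The Karlin–Rouault law with parameter $\alpha\in(0,1)$ is
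$$q_\alpha(j)=\frac{\alpha\,\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},\quad j\ge1,\qquad\text{so that}\quad\sum_jq_\alpha(j)(1-p)^j=1-p^\alpha .$$
As in [13], $\hat\alpha_t$ denotes the maximizer of $K_t(\alpha)=\sum_i\log q_\alpha(D_{t,i})$. It exists as soon as some degree exceeds 1. It is shown in [13] that $\hat\sigma_t$ is close to $\hat\alpha_t$ when $\hat\alpha_t$ converges to the sparsity constant. That hypothesis is the very point in question here, so we first remove it.

**Proposition 1.** *Let $(\mathcal G_t)$ be any deterministic multigraphs with $N_t\to\infty$ and $D_t^\star/N_t\to\infty$. Then $\hat\sigma_t^+-\hat\alpha_t\to0$. If also $\log D_t^\star=o(N_t)$, then $\Pi(|\sigma^+-\hat\alpha_t|\ge\eta\mid\mathcal G_t)\to0$ for every $\eta>0$.*

Under Assumption 1 these hypotheses hold in probability, for both $\mathcal G_t$ and $\mathcal G_t^\circ$ (Lemma 2). Hence, for $\alpha\in(0,1)$, the statement $\hat\sigma_t\to\alpha$ is equivalent below to concentration of the posterior of $\sigma$ at $\alpha$.

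### 2.2. Bounds on the sparsity constant

The first two parts of the next theorem require neither $\hat\sigma_t$ nor $\bar\alpha_t$ to converge.

**Theorem 1.** *Let Assumption 1 hold and let $a\in(0,1)$.*

1. *If $\hat\sigma_t\ge a$ w.h.p., then $\bar\alpha_t\ge a-o_p(1)$.*
2. *If the process is simple and $\hat\sigma_t\le a$ w.h.p., then $\int\mu^\gamma<\infty$ for every $\gamma\in(a,1)$, and $\bar\alpha_t\le a+o_p(1)$.*
3. *If $\hat\sigma_t\to\sigma_0\in(-\infty,0)$, then $F(0)<\infty$. The graph is then dense, in the sense that $N_t^2=O_p(D_t^\star)$.*

We always have $-o_p(1)\le\bar\alpha_t\le1$, by Lemma 2. Theorem 1 therefore answers our question for simple graphs.

**Corollary 1 (No wrong limit).** *Let the process be simple and satisfy Assumption 1. If $\hat\sigma_t$ converges to a constant $\sigma_0\in(-\infty,1]$, then the sparsity constant exists and equals $\sigma_0^+$.*

Theorem 1 is proved in Section 5.3. The reason why a fit of the degree distribution detects a growth rate is the exact identity (12). For a simple graph, consider the expectation of $\sum_i\sum_{k\le D_{t,i}}(k-\alpha)^{-1}$ after each node has been kept with probability $p$. Its logarithmic derivative at $p=1$ equals $1+\alpha$ precisely when $\alpha=\hat\alpha_t$.

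### 2.3. Necessary and sufficient conditions for convergence

**Theorem 2.** *Let the process be simple and satisfy Assumption 1, and let $\alpha\in(0,1)$. The following are equivalent.*

- (a) $\hat\sigma_t\to\alpha$.
- (b) $N_{t,1}/N_t\to\alpha$.
- (c) $N_{t,j}/N_t\to q_\alpha(j)$ *for every* $j\ge1$.
- (d) $F$ *is regularly varying at $0$ with index $-\alpha$, and*
$$F(F(y))=o(y)\quad\text{as }y\to0.\tag{5}$$

The proof is in Section 5.4. For general graphs, convergence of $\hat\alpha_t$ is weaker than convergence of the degree distribution to $q_\alpha$, as observed in [13]. Theorem 2 shows that the two are the same for simple graphex processes. It also shows that convergence depends on $W$ only through the distribution of its marginal.

## 3. Examples

**Light hubs.** Suppose that the process is simple, that $F$ is regularly varying with index $-\alpha$, and that $\int\mu^r<\infty$ for some $r>1/\alpha$. Then $F(F(y))\le CF(y)^{-r}=o(y)$, so $\hat\sigma_t\to\alpha$. This covers every bounded regularly varying marginal. It includes $\{0,1\}$-valued graphons, for which (1) fails on the diagonal because its left side equals $\mu(x)$ there.

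**An exact power law with no limit.** For $x\ne y$ let
$$W(x,y)=\mathbf 1\{\max(x,y)\min(x,y)^\alpha\le1\}.$$
Then $F(y)=y^{-\alpha}$ for $y\le1$ and $F(y)=y^{-1/\alpha}$ for $y\ge1$. The sparsity constant is $\alpha$, by Lemma 4. However $F(F(y))=y$. By Corollary 1 and Theorem 2, $\hat\sigma_t$ converges to no constant.

**Other models.** The graphex structure is essential in Theorem 1. The Hollywood process has limiting degree law $q_\alpha$, and $\hat\alpha_t\to\alpha$ [11]. It also satisfies $D_t^\star\asymp N_t^{1/\alpha}$ [13, Section 3]. Proposition 1 gives $\hat\sigma_t\to\alpha$, whereas $\bar\alpha_t\to2\alpha-1<\alpha$.

## 4. The case of multiple edges

Let $\hat\sigma_t^\circ$ be the MLE computed from $\mathcal G_t^\circ$. Comparing the two fits decides whether a limit is correct.

**Theorem 3.** *Let Assumption 1 hold, and let $F$ be regularly varying at $0$ with index $-\alpha_0$, where $\alpha_0\in(0,1)$. Then $\bar\alpha_t\to\alpha_0$. If $\hat\sigma_t\to\sigma_0$, then $\sigma_0\le\alpha_0$, with equality if and only if $\hat\sigma_t-\hat\sigma_t^\circ\to0$.*

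The next theorem shows that every gap occurs, and that the limiting degree distribution need not reveal it.

**Theorem 4 (Wrong limits).** *Let $0<\alpha<\alpha_0<1$, $\beta=\alpha/\alpha_0$ and $\kappa=(\beta-\alpha)/3$. Let $W_m(x,y,\cdot)$ be the Poisson law with mean $\Lambda(x,y)$, where*
$$\Lambda(x,y)=\Lambda(y,x)=\min\{x^{-1/\alpha}y^{-1/\beta},\ y^{-\kappa/\beta}\}\quad\text{for }0<y<\tfrac14\le x,$$
*and $\Lambda=0$ elsewhere. Then the following hold.*

1. *We have $\iint\overline W_2<\infty$ and $W_m(\cdot,\cdot,1)\ge W(1-W)$. The marginal $\mu$ is non-increasing and right-continuous, and as $y\to0$,*
$$F(y)=\Gamma(1-\beta)^{\alpha_0}\,y^{-\alpha_0}\big(1+O(y^{1/\beta-1})\big).$$
*If $\alpha_0<1/2$, then also $\int\mu^2<\infty$.*
2. *The sparsity constant is $\alpha_0$, but $\hat\sigma_t\to\alpha$ and $N_{t,j}/N_t\to q_\alpha(j)$ for every $j$.*

Theorems 3 and 4 are proved in Sections 5.5 and 5.6.

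**Remark 1.** By the Cauchy–Schwarz inequality, every graphon satisfies the bound in (1) with $a=1/2$. For $\alpha_0<1/2$, the process of Theorem 4 thus meets all the hypotheses of [13, Theorem 6], except that $a>1/2$ is replaced by $a=1/2$. Condition (1) is introduced there to control variances. The example shows that it also determines the value of the limit.

**Remark 2.** In Theorem 4, the arrival of a large hub multiplies the expected degrees of all the small nodes by a common factor. This creates many nodes without changing the degree distribution. A hub of a simple graph cannot do so, because it gives only one edge to each neighbour. A thin subsample that contains it is nearly a star.

**Remark 3.** Our results concern $\sigma$ only, and give no rates. We make no claim on the estimators of $\tau$ and $s$, for which [13] uses a second-order condition on $F$.

## 5. Proofs of the main results

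### 5.1. Approximation of the likelihood and proof of Proposition 1

We drop the index $t$ and write $D=D^\star$ and $\bar d=D/N>1$. For $\sigma<1$ and $\varepsilon\in(0,1)$, let
$$f(\sigma,\varepsilon)=\int_\varepsilon^1x^{\sigma-1}dx,\qquad q_{\sigma,\varepsilon}(j)=\frac{\Gamma(j-\sigma)(1-\varepsilon)^j}{j!\,\Gamma(1-\sigma)f(\sigma,\varepsilon)},\quad j\ge1 .$$
This is Engen's extended negative binomial law [9]. Put
$$\Psi(\sigma)=\sup_\varepsilon\sum_i\log q_{\sigma,\varepsilon}(D_i).$$
For fixed $\sigma$ these laws form an exponential family whose mean ranges over $(1,\infty)$. The supremum is therefore attained at the solution of
$$(1-\varepsilon)\varepsilon^{\sigma-1}/f(\sigma,\varepsilon)=\bar d.\tag{6}$$

**Lemma 1.** *There is a number $C_{\mathcal G}$, depending only on the graph, such that $\tilde L=L-C_{\mathcal G}$ satisfies*
$$\Psi(\sigma)-1\le\sup_{\tau,s}\tilde L(\sigma,\tau,s)\le\Psi(\sigma)\quad\text{for all }\sigma<1.$$

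*Proof.* Let $v=\sqrt{2D}$, $z=\tau+v$, $\varepsilon=\tau/z$ and $\lambda=sz^\sigma$. For fixed $\sigma$, the pair $(\varepsilon,\lambda)$ ranges over $(0,1)\times(0,\infty)$. Insert in (2) the identity
$$e^{-(x+y)^2}=e^{v^2/4-v(x+y)}\,e^{-(x+y-v/2)^2}.$$
Take $C_{\mathcal G}=D/2-D\log v+N\log N-N+\sum_i\log D_i!$ and write $f=f(\sigma,\varepsilon)$. We obtain
$$\tilde L(\phi)=\sum_i\log q_{\sigma,\varepsilon}(D_i)+\Big(N\log\frac{\lambda f}{N}-\lambda f+N\Big)+\log\mathbb E\,e^{-(Z-v/2)^2}.\tag{7}$$
Here $Z$ is the sum of a Gamma variable with shape $D-\sigma N$ and rate $z$, and an independent variable with law $G_{(\sigma,z,s)}$. The last two terms of (7) are non-positive, which gives the upper bound.

By Jensen's inequality, the last term is at least $-\mathbb E(Z-v/2)^2$, and
$$\mathbb E(Z-v/2)^2=\frac{(1-\varepsilon)^2}{2D}\Big\{D-\sigma N+(1-\sigma)\lambda+\Big(\lambda-\sigma N-\frac{D\varepsilon}{1-\varepsilon}\Big)^2\Big\}.\tag{8}$$
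Choose $\varepsilon$ by (6) and $\lambda=N/f$. The middle term of (7) vanishes, and $\lambda-\sigma N=\lambda\varepsilon^\sigma=D\varepsilon/(1-\varepsilon)$. So (8) equals $\frac12(1-\varepsilon)(1-\sigma\varepsilon^{1-\sigma})$. This is at most 1, because $r(1-\varepsilon)\varepsilon^{r}\le1/e$ for $r>0$. ∎

Any $v>0$ gives an upper bound on $L$ in the same way, by bounding the expectation by 1. Up to an additive constant, the function $\mathcal Q_t$ of [13] is the smallest of these bounds. With our normalization, $\tilde L\le\mathcal Q_t\le\Psi$. By Lemma 1, any maximizer of $\mathcal Q_t$ satisfies (3).

**Proof of Proposition 1.** By passing to subsequences we may assume that $\hat\alpha\to\alpha\in[0,1]$. Fix $\eta\in(0,1/2)$, with $\eta<\alpha/2$ if $\alpha>0$. Let $a$ be the point of $[\eta/2,1-\eta/2]$ closest to $\hat\alpha$. We have
$$K'(\sigma)=\frac N\sigma-\sum_i\sum_{k=1}^{D_i-1}\frac1{k-\sigma},\qquad K''\le-N.$$
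Hence $K(\sigma)\le K(a)-\eta^2N/8$ whenever $\sigma\in(0,1)$ and $|\sigma-\hat\alpha|\ge\eta$. We claim that, eventually,
$$\sup\{\Psi(\sigma):|\sigma^+-\hat\alpha|\ge\eta\}\le K(a)-\eta^2N/9.\tag{9}$$

*The range $\sigma\ge\eta$.* Uniformly in this range,
$$\Psi(\sigma)-K(\sigma)\le N\sup_\varepsilon\log\frac{(1-\varepsilon)^{\bar d}}{1-\varepsilon^\eta}=o(N).$$
Indeed $\bar d\to\infty$, and $(1-\varepsilon)/(1-\varepsilon^\eta)$ is bounded and tends to 1 as $\varepsilon\to0$. This proves (9) when $\alpha=0$.

*The range $\sigma<\eta$, when $\alpha>0$.* Eventually $\hat\alpha\ge2\eta$. It then suffices to show that $\sup_{\sigma<\eta}\Psi(\sigma)\le K(\eta)+o(N)$. For this we need only consider sequences $q=q_{\sigma,\varepsilon}$ with $\sigma<\eta$ and $\sum_i\log q(D_i)\ge K(\eta)$.

The equation $K'(\hat\alpha)=0$ gives
$$\sum_i\log D_i\le\sum_i\sum_{k<D_i}\frac1{k-\eta}\le\frac N{\hat\alpha}\le\frac N{2\eta}.$$
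Therefore $K(\eta)\ge-BN$ for a constant $B$, and at least half of the degrees are at most $J=\lceil e^{1/\eta}\rceil$. It follows that $q(j)\ge e^{-2B}$ for some $j\le J$. Since
$$\frac{q(j+1)}{q(j)}=\frac{(1-\varepsilon)(j-\sigma)}{j+1},$$
we get $(1-\varepsilon)(1-\sigma)\le B':=(J+1)e^{2B}$. The same ratio is then at most $1-\varepsilon+B'/(j+1)$ for every $j$.

If $\varepsilon\ge\varepsilon_0>0$ along a subsequence, then $q(j)\le C(1-\varepsilon_0/2)^j$. This gives $-B\le\log C+\bar d\log(1-\varepsilon_0/2)$, which is impossible. Thus $\varepsilon\to0$.

The function $x\mapsto\sum_i\log q_{x,\varepsilon}(D_i)$ is concave, because $f$ is log-convex in its first argument. Its derivative at $x=\eta$ is
$$N\Big(\frac1\eta+o(1)\Big)-\sum_i\sum_{k<D_i}\frac1{k-\eta}>0.$$
Hence $\sum_i\log q(D_i)\le\Psi(\eta)\le K(\eta)+o(N)$, and (9) follows.

*The MLE.* By (3) and Lemma 1, $\Psi(\hat\sigma)\ge\Psi(a)-2\ge K(a)-2$. So (9) forces $|\hat\sigma^+-\hat\alpha|<\eta$ eventually.

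*The posterior.* Consider the set where $|\sigma-a|\le1/D$, $1/D\le\tau\le2/D$ and $\sigma N\le\lambda\le\sigma N+1$. The first two terms of (7) add up to
$$K(\sigma)+D\log(1-\varepsilon)+N\log\frac{\lambda}{\sigma N}+N-\lambda f .$$
On this set $D\varepsilon\to0$, $f\le1/\sigma$, $|K'|\le CD$, and (8) is bounded. Thus $\tilde L\ge K(a)-C$ there. Eventually the set has volume at least $D^{-3}$, and $s\in[1/D,D]$ on it. By (4), its prior mass is at least $D^{-C}$. With (9) and Lemma 1, we conclude that
$$\Pi(|\sigma^+-\hat\alpha|\ge\eta\mid\mathcal G)\le\exp(-\eta^2N/9+C\log D)\to0.\qquad∎$$

### 5.2. Subsampling identities and moment bounds

For $\varphi\ge0$ with $\varphi(0)=0$, the Mecke formula gives
$$\mathbb E\,\mathcal G_t^\circ[\varphi]=t\int_0^\infty\mathbb E\,\varphi\big(\mathrm{Poi}(t\mu(x))\big)\,dx.\tag{10}$$
The same formula holds with the nodes and the integral restricted to a set of marks $x$.

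**Lemma 2.** *Under Assumption 1, w.h.p. at least $ct$ nodes of $\mathcal G_t^\circ$ have degree at least $ct$. Moreover $D_t^\star=O_p(t^2)$, $N_t-N_t^\circ=O_p(t)$ and $N_t=o_p(t^2)$. In particular,*
$$\bar\alpha_t=\log N_t^\circ/\log t-1+o_p(1).$$

*Proof.* Choose $M$ with $\iint_{[0,M]^2}W>0$. W.h.p. there are at most $2Mt$ points with $\theta_i\le t$ and $\vartheta_i\le M$. By Chebyshev's inequality, w.h.p. they span at least $ct^2$ edges of $\mathcal G_t^\circ$. This gives the first claim. Next, $\mathbb ED_t^\star=O(t^2)$, and the expected number of loops is $O(t)$. Finally, $\mathbb EN_t^\circ=t\int(1-e^{-t\mu})=o(t^2)$ by dominated convergence. ∎

Fix $\alpha\in(0,1)$. For $j\ge1$ define
$$b(j)=\sum_{k=1}^j\frac1{k-\alpha},\qquad h(j)=\frac j{j-\alpha},\qquad g_\alpha(j)=\alpha b(j)-h(j)=\sum_{k=1}^{j-1}\frac{\alpha}{k-\alpha}-1,$$
and let all three functions vanish at 0. Put
$$X_t=\mathcal G_t[b],\qquad S_t=\mathcal G_t[g_\alpha]=-\alpha K_t'(\alpha).$$
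Thus $S_t$ has the sign of $\alpha-\hat\alpha_t$. Since $1\le h(j)\le b(j)$ for $j\ge1$, we have $N_t\le X_t$ and $|S_t|\le X_t$. On $j\ge1$ the function $g_\alpha$ is increasing and at least $-1$, so
$$S_t^\circ\le S_t+N_t-N_t^\circ.\tag{11}$$
We shall use two further facts.

- **(F1)** The sum $\sum_jq_\zeta(j)g_\alpha(j)$ has the sign of $\alpha-\zeta$. It vanishes at $\alpha=\zeta$, as one sees by differentiating $\sum_jq_\zeta(j)=1$, and it is strictly increasing in $\alpha$.
- **(F2)** $\hat\alpha_t\to\alpha$ if and only if $S_t=o_p(N_t)$, and then $X_t=O_p(N_t)$. In one direction, $|S_t|\ge\alpha N_t|\hat\alpha_t-\alpha|$ because $K_t''\le-N_t$. In the other, the ratio of $\alpha/(k-\alpha)$ to $\hat\alpha_t/(k-\hat\alpha_t)$ tends to 1 uniformly in $k$, and $K_t'(\hat\alpha_t)=0$. Finally, $\alpha X_t\le S_t+N_t/(1-\alpha)$.

In the rest of this subsection the process is simple. Let $\mathcal F_t$ be the $\sigma$-field that records all points and edges, but forgets the values of those $\theta_i$ that lie in $[0,t]$. It decreases with $t$. Given $\mathcal F_t$, the forgotten labels are independent and uniform. So $\mathcal G_{pt}$ is obtained by keeping each node of $\mathcal G_t$ independently with probability $p$ and removing isolated nodes [16]. In particular, with $R_t(p)=N_t^{-1}\sum_i\{1-(1-p)^{D_{t,i}}\}$,
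$$\mathbb E[N_{pt}\mid\mathcal F_t]=pN_tR_t(p),\qquad\mathbb E[N_{pt,1}\mid\mathcal F_t]=p^2N_tR_t'(p).$$

**Lemma 3.** *For a simple process and $p\in(0,1]$,*
$$p^{-1-\alpha}\,\mathbb E[X_{pt}\mid\mathcal F_t]=X_t+\int_p^1u^{-2-\alpha}\,\mathbb E[S_{ut}\mid\mathcal F_t]\,du,\tag{12}$$
$$\operatorname{var}(N_{pt}\mid\mathcal F_t)\le2(\Delta_t+1)N_t.\tag{13}$$

*Proof.* If $Y\sim\mathrm{Bin}(j,p)$, then
$$p\,\frac{d}{dp}\mathbb Eb(Y)=\mathbb E\big[Y\{b(Y)-b(Y-1)\}\big]=\mathbb Eh(Y).$$
The function $x(p)=\mathbb E[X_{pt}\mid\mathcal F_t]=p\sum_i\mathbb Eb(\mathrm{Bin}(D_{t,i},p))$ therefore satisfies
$$px'(p)=(1+\alpha)x(p)-\mathbb E[S_{pt}\mid\mathcal F_t].$$
Integrating gives (12).

Let $\delta_i$ be the number of nodes lost when node $i$ is deleted from $\mathcal G_{pt}$. The lost nodes are $i$ and its neighbours of degree one. Hence $\delta_i\le\Delta_t+1$ and $\sum_i\delta_i=N_{pt}+N_{pt,1}\le2N_t$. The Efron–Stein inequality, applied to the indicators that the nodes are kept, bounds the conditional variance by $\mathbb E[\sum_i\delta_i^2\mid\mathcal F_t]$. ∎

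By (10), $\mathbb EN_t=t^2\int_0^\infty e^{-ty}F(y)\,dy$, and $F$ is monotone. Karamata's Tauberian theorem and the monotone density theorem [5, Section 1.7] then state that, for $\alpha\in(0,1)$ and $\ell$ slowly varying,
$$\mathbb EN_t\sim\Gamma(1-\alpha)t^{1+\alpha}\ell(t)\iff F(1/t)\sim t^\alpha\ell(t).\tag{14}$$
Let $N_t^\delta$ count the nodes of $\mathcal G_t$ with $t\mu(\vartheta_i)>\delta$. Let $V_t^\delta$ count all such points with $\theta_i\le t$, isolated or not. Then $N_t^\delta\le V_t^\delta\sim\mathrm{Poi}(tF(\delta/t))$, and this mean tends to infinity.

**Lemma 4.** *Consider a simple process satisfying Assumption 1, and let $\alpha\in(0,1)$.*

1. *For large $t$, $\mathbb P(N_t\ge tF(1/t)/4)\ge1/16$.*
2. *Let $m$ be regularly varying with index $1+\alpha$, and suppose that $tF(1/t)=O(m(t))$. Then $N_t/m(t)$ is uniformly integrable for large $t$, and $\mathbb E\sum_iD_{t,i}^{\alpha/2}=O(m(t))$.*
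3. *If $F$ is regularly varying at $0$ with index $-\alpha$, then $N_t/\mathbb EN_t$ and its reciprocal are $O_p(1)$. In particular $\bar\alpha_t\to\alpha$.*

*Proof.* 1. Put $\lambda=tF(1/t)$. For large $t$ we have $\mathbb EN_t^1\ge(1-e^{-1})\lambda$ and $\mathbb E(N_t^1)^2\le2\lambda^2$. Apply the Paley–Zygmund inequality.

2. Fix $\gamma\in(\alpha,1)$. For $y\le1$ and large $t$, Potter's bounds give
$$tF(y/t)\le Cy\,m(t/y)\le Cy^{-\gamma}m(t).$$
So $N_t^\delta/m(t)$ is bounded in $L^2$ for each $\delta\le1$, while
$$\mathbb E(N_t-N_t^\delta)\le t\int_0^\delta F(y/t)\,dy\le C\delta^{1-\gamma}m(t).$$
This proves uniform integrability. Next, $\mathbb E\,\mathrm{Poi}(u)^{\alpha/2}\le\min(u,u^{\alpha/2})$, so by (10),
$$\mathbb E\sum_iD_{t,i}^{\alpha/2}\le t\int_0^1F(y/t)\,dy+t^{1+\alpha/2}\int_0^tr^{-1-\alpha/2}F(1/r)\,dr.$$
The last integral converges at 0, since $F(1/r)\le r\int\mu$. Both terms are $O(m(t))$, the second by Karamata's theorem on integrals of regularly varying functions.

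3. Markov's inequality gives $N_t=O_p(\mathbb EN_t)$. Cutting $[0,t]$ into $n$ equal intervals shows that $N_t$ dominates each of $n$ independent copies of $N_{t/n}$. By part 1 and (14), there is $c_n>0$ such that $\limsup_t\mathbb P(N_t<c_n\mathbb EN_t)\le(15/16)^n$. ∎

### 5.3. Proof of Theorem 1

**Part 1.** Fix $\alpha\in(0,a)$. By Proposition 1, $S_t\le0$ w.h.p. Lemma 2 gives $X_t^\circ\ge ct\log t$ w.h.p., so (11) yields $(S_t^\circ)^+=o_p(X_t^\circ)$. From now on we work with $\mathcal G_t^\circ$ and drop the superscript.

For each $u\le1$, the ratio $S_{ut}^+/X_t$ is bounded by 1 and tends to 0. Define
$$\rho_t=\mathbb E[X_{t/2}\mid\mathcal F_t]/X_t\in(0,1],$$
with $\rho_t=1$ if $X_t=0$. Then (12) gives $\rho_t\le2^{-1-\alpha}+o_p(1)$.

Let $t_k=2^{-k}t$, and let $n$ be the largest integer with $t_n\ge\log t$. The variables $M_k=X_{t_k}/\prod_{l<k}\rho_{t_l}$ satisfy $\mathbb E[M_{k+1}\mid\mathcal F_{t_k}]=M_k$. Hence $\mathbb E[M_n\mid\mathcal F_t]=X_t$, and $M_n\le X_t\log t$ w.h.p. Since $X_{t_n}\ge1$ w.h.p., we get
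$$\log X_t\ge-\sum_{l<n}\log\rho_{t_l}-\log\log t\quad\text{w.h.p.}$$
By bounded convergence, $\mathbb E\{(1+\alpha)\log2+\log\rho_u\}^+\to0$ as $u\to\infty$. Also $n\log2\sim\log t$. Therefore $\log X_t\ge(1+\alpha-o_p(1))\log t$.

In a simple graph $X_t\le N_tb(N_t)\le CN_t\log N_t$, so the same lower bound holds for $\log N_t$. Apply Lemma 2 and let $\alpha\uparrow a$.

**Part 2.** Fix $a<\alpha<\gamma<1$. It suffices to prove that $\int\mu^\gamma<\infty$, because $\mathbb EN_t\le t^{1+\gamma}\int\mu^\gamma$.

*A deterministic inequality.* Let $\tilde g(j)=g_\alpha(j)+\mathbf 1_{j\ge1}$. This function is non-negative and vanishes at 0 and 1. By Proposition 1, $S_t\ge0$ w.h.p., and on this event $N_t\le\mathcal G_t[\tilde g]$. The Cauchy–Schwarz inequality gives, for each $\delta>0$,
$$\mathbb EN_t^\delta\le\mathbb E\,\mathcal G_t[\tilde g]+\mathbb E[V_t^\delta;\,S_t<0]=\mathbb E\,\mathcal G_t[\tilde g]+o\big(tF(\delta/t)\big).$$
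For $\delta,\eta>0$ put
$$\chi(u)=(1-e^{-u}-\eta)\mathbf 1_{u>\delta}-\mathbb E\,\tilde g(\mathrm{Poi}(u)).$$
By (10), there is $t_0=t_0(\delta,\eta)$ such that
$$\int_0^\infty\chi(t\mu(x))\,dx\le0\quad\text{for all }t\ge t_0.\tag{15}$$

*Choice of $\delta$ and $\eta$.* The function $\chi$ is $O(u^2)$ at 0 and $O(\log u)$ at infinity. So $\hat\chi(\zeta)=\int_0^\infty\chi(u)u^{-1-\zeta}du$ converges absolutely and is continuous on $[\gamma,1]$.

If we set $\delta=\eta=0$, this integral is $+\infty$ for $\zeta=1$. For $\zeta<1$ it equals
$$-\frac{\Gamma(1-\zeta)}\zeta\sum_jq_\zeta(j)g_\alpha(j),$$
which is positive by (F1). Hence, with $\eta=0$, the open sets $\{\hat\chi>0\}$ increase as $\delta\downarrow0$ and cover $[\gamma,1]$. By compactness we can fix $\delta>0$, and then $\eta>0$, so that $\hat\chi\ge2c_0>0$ on $[\gamma,1]$.

*Integration against a weight.* We cannot integrate (15) against $t^{-1-\gamma}$ directly, since Fubini's theorem would require the conclusion. We use instead a weight whose exponent moves slowly from $\gamma$ to 1. For $\epsilon>0$ let
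$$\zeta_\epsilon(r)=\min(\gamma+\epsilon r^+,1),\qquad\omega_\epsilon(t)=\exp\Big(-\int_0^{\log t}\zeta_\epsilon(r)\,dr\Big).$$
Then $\omega_\epsilon(t)\le C_\epsilon/t$, and $\omega_\epsilon(t)\uparrow t^{-\gamma}$ as $\epsilon\downarrow0$.

The ratio $\omega_\epsilon(ut)/\omega_\epsilon(t)$ is at most $\max(u^{-\gamma},u^{-1})$. Its logarithm differs from $-\zeta_\epsilon(\log t)\log u$ by at most $\epsilon\log^2u$. Both bounds are uniform in $t$. By dominated convergence, for all small $\epsilon$,
$$\int_0^\infty\chi(u)\,\omega_\epsilon(ut)\,\frac{du}u\ge c_0\,\omega_\epsilon(t)\quad\text{for every }t>0.$$
The same integral with $|\chi|$ in place of $\chi$ is at most $C\omega_\epsilon(t)$.

Take $t=1/\mu(x)$ and integrate over $\{\mu>0\}$. Fubini's theorem applies, because $\int\omega_\epsilon(1/\mu)\le C_\epsilon\int\mu<\infty$. Using (15) and $\chi(u)\le u$, we find
$$c_0\int_{\mu>0}\omega_\epsilon(1/\mu)\le\int_0^\infty\Big(\int_0^\infty\chi(t\mu(x))\,dx\Big)\omega_\epsilon(t)\frac{dt}t\le\frac{t_0^{1-\gamma}}{1-\gamma}\int\mu .$$
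The right side does not depend on $\epsilon$. Monotone convergence gives $\int\mu^\gamma<\infty$.

**Part 3.** Let $\bar d=D_t^\star/N_t$, $\bar l=N_t^{-1}\sum_i\log D_{t,i}$ and $\Theta_t=\log\bar d-\bar l\ge0$. The following estimates are uniform for $r$ in a compact subset of $(0,\infty)$.

At $\sigma=-r$, equation (6) reads $\bar d=r(1-\varepsilon)/\{\varepsilon(1-\varepsilon^r)\}$, so $\varepsilon\asymp1/\bar d$. Also $\log\{\Gamma(j+r)/j!\}=(r-1)\log j+O(1)$. Hence
$$\Psi(-r)/N_t=-\bar l-r\,\Theta_t+O(1).$$
Since $\Psi(\hat\sigma_t)\ge\Psi(\sigma_0/2)-2$ and $\hat\sigma_t\to\sigma_0$, we get $\Theta_t=O_p(1)$.

Suppose that $F(0)=\infty$. For each $y>0$ there are $(1+o_p(1))tF(y)$ points with $\theta_i\le t$ and $\mu(\vartheta_i)>y$, and w.h.p. none is isolated. Thus $N_t/t\to\infty$. For fixed $M$, the nodes with $\vartheta_i\le M$ therefore form a fraction $\pi_t=o_p(1)$ of all nodes.

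Let $D'$ be the total degree of the other nodes. Jensen's inequality within each of the two groups gives
$$\Theta_t\ge(1-\pi_t)\log(D_t^\star/D')-\log2.$$
Now $D_t^\star\ge ct^2$ w.h.p., and $\mathbb ED'\le t^2\iint_{x>M}\overline W_1+O(t)$. As $M$ is arbitrary, $\Theta_t\to\infty$, a contradiction. So $F(0)<\infty$. Then $\mathbb EN_t=O(t)$, and $N_t^2=O_p(D_t^\star)$ by Lemma 2. ∎

### 5.4. Proof of Theorem 2

By Proposition 1, (a) is equivalent to $\hat\alpha_t\to\alpha$. By the continuity theorem for generating functions, (c) is equivalent to $R_t(p)\to p^\alpha$ for all $p\in(0,1)$.

Let $N_t'$ be the number of nodes of the graph spanned by the points with $\theta_i\in(t,2t]$. It is an independent copy of $N_t$. Given $\mathcal F_{2t}$, the variables $N_t$ and $N_t'$ have the same law.

**(b) is equivalent to (c).** Since $q_\alpha(1)=\alpha$, (c) implies (b). Under (b), the ratio $(N_{pt,1}-\alpha N_{pt})/N_t$ is bounded by 1 and tends to 0. Conditioning on $\mathcal F_t$ gives $\mathbb E|pR_t'(p)-\alpha R_t(p)|\to0$, boundedly for $p$ away from 0. Integrating the derivative of $p^{-\alpha}R_t(p)$ over $[p,1]$ gives $R_t(p)\to p^\alpha$.

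**(a) implies (c).** By (F2), $X_t=O_p(N_t)$, and $S_{ut}/X_t\to0$ in $L^1$ for each $u\le1$. Since $\mathcal G_t[h]=\alpha X_t-S_t$, identity (12) gives
$$\mathbb E\big[\mathcal G_{pt}[h]\mid\mathcal F_t\big]=p^{1+\alpha}\,\mathcal G_t[h]+o_p(N_t).$$
The bound $X_t=O_p(N_t)$ makes the degree distributions $(N_{t,j}/N_t)_j$ tight in $\ell^1$. Let $\xi$ be a limit in law along some sequence. It is a random probability on $\{1,2,\dots\}$. Put $R(x)=1-\sum_j\xi(j)(1-x)^j$ and $A=\sum_j\xi(j)h(j)$.

As $h$ is bounded, almost surely
$$\sum_j\xi(j)\,\mathbb Eh(\mathrm{Bin}(j,p))=Ap^\alpha$$
for all rational $p\in(0,1]$, and then for all $p$ by continuity. Now $h(j)=\int_0^1j(1-u)^{j-1-\alpha}du$, so the left side equals $p\int_0^1R'(pu)(1-u)^{-\alpha}du$. We obtain Abel's equation
$$\int_0^pR'(x)(p-x)^{-\alpha}dx=A,\qquad0<p\le1.$$
Multiply by $(r-p)^{\alpha-1}$ and integrate over $p\in(0,r)$. Since $R(0)=0$, this gives $\Gamma(\alpha)\Gamma(1-\alpha)R(r)=Ar^\alpha/\alpha$. Since $R(1)=1$, we get $R(r)=r^\alpha$, that is, $\xi=q_\alpha$.

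**(c) implies (d).**

*Step 1: $\Delta_t=o_p(N_t)$.* Fix $\epsilon>0$ and choose $p$ with $9p^\alpha/\epsilon<1-\alpha$. Let
$$E_t=\{\Delta_t\ge\epsilon N_t,\ R_t(p)\le2p^\alpha,\ N_t\ge ct\}\in\mathcal F_t.$$
On $E_t$, pick a node $i^*$ of degree $\Delta_t$. Condition on $\mathcal F_t$ and on the event, of probability $p$, that $i^*$ is kept.

Every kept neighbour of $i^*$ is a node of $\mathcal G_{pt}$. So $N_{pt}\ge p\epsilon N_t/2$ with conditional probability $1-o(1)$.

Since the graph is simple, a node $i\ne i^*$ of degree at least 2 in $\mathcal G_{pt}$ has a kept neighbour other than $i^*$. The expected number of such nodes is at most $pN_tR_t(p)\le2p^{1+\alpha}N_t$. With probability at least $1/2$ there are at most $4p^{1+\alpha}N_t$ of them.

For large $t$, it follows that
$$\frac p3\,\mathbb P(E_t)\le\mathbb P\Big(1-\frac{N_{pt,1}}{N_{pt}}\le\frac{9p^\alpha}\epsilon\Big).$$
The right side tends to 0 by (c). The last two conditions in $E_t$ hold w.h.p., so $\mathbb P(\Delta_t\ge\epsilon N_t)\to0$.

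*Step 2: regular variation.* By Step 1 and (13), $N_{pt}/N_t\to p^{1+\alpha}$. In particular $N_t/N_{2t}$ and $N_t'/N_{2t}$ have the same positive limit, so $N_t/N_t'\to1$.

Let $m(t)$ be the smallest median of $N_t$, a non-decreasing function of $t$. By independence,
$$\mathbb P\big(N_t>(1+\epsilon)m(t)\big)\le2\,\mathbb P\big(N_t>(1+\epsilon)N_t'\big)\to0,$$
and the lower tail is treated in the same way. Thus $N_t/m(t)\to1$, and $m$ is regularly varying with index $1+\alpha$.

Lemma 4(1) now forces $tF(1/t)=O(m(t))$. Lemma 4(2) then gives $\mathbb EN_t\sim m(t)$. By (14), $F$ is regularly varying with index $-\alpha$, and $m(t)\sim\Gamma(1-\alpha)ty_t$, where $y_t=F(1/t)$.

*Step 3: condition (5).* With probability $1-e^{-tF(y_t)}$, some point has $\theta_i\le t$ and $\mu(\vartheta_i)>y_t$. Its number of neighbours with labels in $(t,2t]$ is then Poisson with mean larger than $ty_t$. Hence
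$$\mathbb P(\Delta_{2t}\ge ty_t/2)\ge(1-o(1))\big(1-e^{-tF(y_t)}\big).$$
The left side tends to 0 by Steps 1 and 2. So $tF(y_t)\to0$, which is (5).

**(d) implies (c) and (a).** Put $y_t=F(1/t)$ and $m(t)=\mathbb EN_t\sim\Gamma(1-\alpha)ty_t$. Given $\epsilon>0$, choose $r>0$ such that $y_{rt}\le\epsilon y_t$ for large $t$. Then $tF(\epsilon y_t)\le tF(y_{rt})\to0$. So w.h.p. no point with $\theta_i\le t$ has $\mu(\vartheta_i)>\epsilon y_t$.

Let $k=\lceil6\epsilon ty_t\rceil$. For $u\le k/6$,
$$\mathbb P(\mathrm{Poi}(u)>k)\le u^{k+1}/(k+1)!\le u2^{-k}.$$
The expected number of remaining points with degree larger than $k$ is thus at most $t^22^{-k}\int\mu\to0$. Hence $\Delta_t=o_p(m(t))$.

Applying (13) at time $2t$ gives $N_t-N_t'=o_p(m(t))$. By independence, Jensen's inequality and the uniform integrability in Lemma 4(2),
$$\mathbb E|N_t-m(t)|\le\mathbb E|N_t-N_t'|=o(m(t)).$$
Thus the bounded ratio $N_{pt}/N_t$ tends to $p^{1+\alpha}$. Conditioning on $\mathcal F_t$ gives $R_t(p)\to p^\alpha$, which is (c).

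Lemma 4(2) also gives $\sum_iD_{t,i}^{\alpha/2}=O_p(N_t)$. Since $g_a$ grows logarithmically, $\mathcal G_t[g_a]/N_t\to\sum_jq_\alpha(j)g_a(j)$ for every $a\in(0,1)$. By (F1), this limit has the sign of $a-\alpha$. Therefore $\hat\alpha_t\to\alpha$. ∎

### 5.5. Proof of Theorem 3

Lemmas 2 and 4(3) give $\bar\alpha_t\to\alpha_0$, and the same holds for $\mathcal G_t^\circ$. Theorem 1(1) then gives $\sigma_0\le\alpha_0$. If $\hat\sigma_t-\hat\sigma_t^\circ\to0$, Corollary 1 applied to $\mathcal G_t^\circ$ gives $\sigma_0=\alpha_0$.

Conversely, suppose that $\sigma_0=\alpha_0$. Take $\alpha=\alpha_0$ and $m(t)=\mathbb EN_t^\circ$. By Proposition 1, (F2) and (11), we have $(S_t^\circ)^+=o_p(m(t))$.

For every $\epsilon>0$ we have $b(j)\le C_\epsilon+\epsilon j^{\alpha/2}$. Lemma 4(2) therefore shows that $X_t^\circ/m(t)$ is uniformly integrable. As $|S_t^\circ|\le X_t^\circ$, it follows that $\mathbb E(S_t^\circ)^+=o(m(t))$.

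On the other hand, by (14),
$$\sum_j\{1-(1-p)^j\}\,\mathbb EN_{t,j}^\circ=m(pt)/p\sim p^\alpha m(t),$$
so $\mathbb EN_{t,j}^\circ/m(t)\to q_\alpha(j)$. The moment bound in Lemma 4(2) and (F1) give $\mathbb ES_t^\circ=o(m(t))$.

Together these estimates give $\mathbb E|S_t^\circ|=o(m(t))$. By Lemma 4(3), $S_t^\circ=o_p(N_t^\circ)$. By (F2) and Proposition 1, $\hat\sigma_t^\circ\to\alpha_0$. ∎

### 5.6. Proof of Theorem 4

Call a point with mark $y<1/4$ a *hub*, and give it the weight $H=y^{-1/\beta}$. Give a point with mark $x\ge1/4$ the weight $w=x^{-1/\alpha}$. Lebesgue measure becomes $\beta H^{-1-\beta}dH$ on $H>4^{1/\beta}$, and $\alpha w^{-1-\alpha}dw$ on $w\le4^{1/\alpha}$. In these variables $\Lambda=\min(wH,H^\kappa)$.

**Part 1.** We have $\overline W_2=\Lambda+\Lambda^2\le2H^{2\kappa}\min(wH,1)$ and
$$\int_0^\infty\min(wH,1)\,\alpha w^{-1-\alpha}dw=\frac{H^\alpha}{1-\alpha}.$$
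Since $2\kappa+\alpha<\beta$, we get $\iint\overline W_2<\infty$. There are no loops, so Assumption 1 holds. The inequality $W_m(\cdot,\cdot,1)\ge W(1-W)$ follows from $\Lambda\ge1-e^{-\Lambda}$.

The function $\mu$ is continuous and non-increasing on $(0,1/4)$ and on $[1/4,\infty)$. It is at most $1/4$ on the second interval. It is at least $\frac34(1-e^{-1})>\frac14$ on the first, because $\Lambda\ge1$ when $x\in[1/4,1]$. So $\mu$ is non-increasing and right-continuous.

The last display also gives $\mu(y)\le y^{-\alpha_0}/(1-\alpha)$ for $y<1/4$. Hence $\int\mu^2<\infty$ when $\alpha_0<1/2$.

We now let $w\to0$. We have $\int_0^\infty(1-e^{-wH})\beta H^{-1-\beta}dH=\Gamma(1-\beta)w^\beta$, and the range $H\le4^{1/\beta}$ contributes $O(w)$ to this integral. Moreover $\Lambda\ne wH$ only when $H^{1-\kappa}>1/w$, and then $e^{-\Lambda}\le\exp(-w^{-\kappa})$. Therefore
$$\mu(x)=\Gamma(1-\beta)\,x^{-1/\alpha_0}\big(1+O(x^{-(1-\beta)/\alpha})\big)\quad\text{as }x\to\infty.$$
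Inverting gives the expansion of $F$.

**Part 2.** The sparsity constant is $\alpha_0$ by Theorem 3. Let $T$ be the total weight of the hubs with $\theta_i\le t$. Then $T\ge t/8$ w.h.p.

Condition on these hubs. The other points form a Poisson process, and their degrees are independent marks. A point of weight $w$ has a Poisson degree with mean
$$\lambda(w)=\sum_{\text{hubs}}\min(wH,H^\kappa)\le wT.$$
Since every $H\le T$, equality holds whenever $wT\le T^\kappa$.

Let $\varphi$ satisfy $|\varphi(j)|\le C\log(1+j)$. Substituting $u=wT$, the sum of $\varphi(D_{t,i})$ over the points that are not hubs has conditional mean
$$tT^\alpha\int_0^{4^{1/\alpha}T}\mathbb E\,\varphi\big(\mathrm{Poi}(\lambda(u/T))\big)\,\alpha u^{-1-\alpha}du.$$
Its conditional variance is the same expression with $\varphi^2$ in place of $\varphi$.

Both integrands are dominated by the integrable function $Cu^{-1-\alpha}\,\mathbb E\log^2(1+\mathrm{Poi}(u))$. Also $\lambda(u/T)=u$ for $u\le T^\kappa$, and
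$$\int_0^\infty\mathbb P(\mathrm{Poi}(u)=j)\,\alpha u^{-1-\alpha}du=\Gamma(1-\alpha)\,q_\alpha(j).$$
The hubs are $O_p(t)$ in number and have degrees at most $D_t^\star=O_p(t^2)$. They contribute $O_p(t\log t)=o_p(tT^\alpha)$ to $\mathcal G_t[\varphi]$. Chebyshev's inequality now yields
$$\frac{\mathcal G_t[\varphi]}{\Gamma(1-\alpha)\,tT^\alpha}\longrightarrow\sum_jq_\alpha(j)\varphi(j).$$

Taking $\varphi=\mathbf 1_{\{j\}}$ and $\varphi=\mathbf 1_{[1,\infty)}$ gives $N_{t,j}/N_t\to q_\alpha(j)$. Taking $\varphi=g_a$ for $a\ne\alpha$ and using (F1) gives $\hat\alpha_t\to\alpha$. By Proposition 1, $\hat\sigma_t\to\alpha$. ∎
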